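\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{argmin}

\title{Gaussian Complexity Bounds the Number of Passes\\
in Convex Lipschitz Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the cost of minimizing a nonsmooth empirical risk by the
statistical complexity of the hypothesis class. The risk is an average of
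$n$ convex, 1-Lipschitz losses of known linear scores, each available only
through its own subgradient oracle. For any compact convex class with
empirical Gaussian complexity $\Gcal$, a randomized bundle method certifies
a duality gap of $\eps$ after $\Ot(1+\Gcal/\eps)$ calls per loss in
expectation. We apply the method to $L_2$-regularized structured hinge
losses whose features average over parts, with $q$ configurations per part
and part features of norm at most $B$. Writing $\kappa=B^2/(\lambda\eps)$,
it makes $\Ot(n+\sqrt{nq\kappa})$ calls to ordinary loss-augmented
inference, whatever the dimension, the number of parts, and the label loss.
Stochastic subgradient and block-coordinate Frank--Wolfe methods guarantee
$\Ot(n+\kappa)$ with this oracle. For $\kappa\ge128n$ we prove that every
solver which accesses the label loss only through inference needs
$\Omega(\min\{\kappa,\sqrt{nq\kappa}\})$ calls in the worst case. This
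determines the complexity in that range up to logarithmic factors. Our
bounds count oracle calls; between calls the method solves polynomially
many convex subproblems.
\end{abstract}

\noindent{\bf Keywords:} Risk Minimization, Subgradient, Bundle Methods,
Steiner Point, Gaussian Complexity, Structured Prediction, Duality Gap,
Oracle Complexity

\section{Introduction}
\label{sec:intro}

General-purpose solvers for nonsmooth risk minimization see a loss function
only through its values and subgradients. Given $n$ training instances, they
minimize
\begin{align}
  \label{eq:risk}
  J(w) ~:=~ \Omega(w)+\frac1n\sum_{i=1}^n l_i(A_iw)
\end{align}
over a nonempty closed convex set $\Wcal\subseteq\RR^d$. Here $\Omega$ is a
continuous convex regularizer, the matrix $A_i\in\RR^{m_i\times d}$ maps the
parameters to the scores of instance $i$, and $l_i:\RR^{m_i}\to\RR$ is a
convex loss. Throughout, $\Wcal$, $\Omega$, and the $A_i$ are known, and each
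$l_i$ is 1-Lipschitz in the Euclidean norm. (Any other Lipschitz constant can
be absorbed into $A_i$.) Nothing else is known about $l_i$. An \emph{oracle
call} picks $i$ and a score vector $v$, and returns $l_i(v)$ and some
$g\in\partial l_i(v)$. We refer to $n$ calls as a \emph{pass}.

The main example is the structured hinge loss \citep{Taskar04,Tso05}
\begin{align}
  \label{eq:hinge}
  \max_{z\in\Zcal_i}\,
  \bigl[\Delta_i(z)+w^\top\phi(x_i,z)-w^\top\phi(x_i,y_i)\bigr],
\end{align}
where $y_i\in\Zcal_i$ is the true labeling, $\phi$ is a feature map, and
$\Delta_i\ge0$ is the label loss, with $\Delta_i(y_i)=0$. The set $\Zcal_i$
is usually exponentially large, and an oracle call solves the combinatorial
problem in \eqref{eq:hinge}. This step, known as loss-augmented inference,
often dominates the cost of training.

\citet{Yu10} showed that a quasi-Newton method with exact line search is an
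effective solver for hinge losses with a manageable number of labels. They
left two problems open. Their line search enumerates the labels, so it is
impractical for \eqref{eq:hinge}, and their method lacks a stopping criterion
based on duality. Bundle methods \citep{Teo10} and block-coordinate
Frank--Wolfe \citep[BCFW,][]{Lacoste13} have neither difficulty, but for
$\Omega(w)=\frac\lambda2\|w\|^2$ their guarantees scale as
$1/(\lambda\eps)$. The faster rate $1/\sqrt{\lambda\eps}$ has been obtained
by replacing inference with a smoothed oracle \citep{Zhang10,Pillutla18},
which has to be designed anew for each problem and can be intractable.

We show that for features that decompose over parts, ordinary inference
suffices for the faster rate. This follows from a general relation between
optimization and estimation. The \emph{empirical Gaussian complexity} of a
compact set $\Wcal'\subset\RR^d$ is
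\begin{align}
  \label{eq:gauss}
  \Gcal(\Wcal') ~:=~ \frac1n\,\EE\max_{w\in\Wcal'}\sum_{i=1}^n\xi_i^\top A_iw,
\end{align}
where the $\xi_i$ are independent standard Gaussian vectors. It is the
leading term in standard bounds on the estimation error
\citep{Bartlett02,Maurer16}. We prove that for compact $\Wcal$, an expected
\begin{align}
  \label{eq:headline}
  \Ot\bigl(1+\Gcal(\Wcal)/\eps\bigr)\quad\text{passes}
\end{align}
suffice to certify accuracy $\eps$, where $\Ot$ hides logarithmic factors
(Theorem~\ref{th:main}). In particular, $O(\log^2(n+2))$ passes bring the
optimization error down to $\Gcal(\Wcal)$, for every compact convex class and
all convex 1-Lipschitz losses. Like \citet{Martinez26} and \citet{Loginov26},
who minimize a single function, we query the Steiner point of a level set.
Our contribution is to make a call to \emph{one randomly chosen} loss
productive, which saves a factor of $\sqrt n$ over evaluating the whole risk.

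Section~\ref{sec:motivation} explains what a query point must achieve for
sampling to work. Section~\ref{sec:method} develops the method and proves
\eqref{eq:headline}. We specialize it to $L_2$ regularization in
Section~\ref{sec:l2} and to structured hinge losses in
Section~\ref{sec:struct}, then give a matching lower bound in
Section~\ref{sec:lower}. Section~\ref{sec:related} covers related work, and
Section~\ref{sec:discuss} limitations and open questions. The longer proofs
are in the appendices.

\section{Motivation}
\label{sec:motivation}

Suppose a solver proposes a parameter $w$ together with a budget $u_i$ for
each loss. If the budgets are too optimistic by $\eps$ on average, then a call
to a random loss exposes a violation of expected size at least $\eps$. We do
not control how this violation is distributed. Every loss may exceed its
budget by $\eps$, or a single loss may exceed it by $n\eps$. The solver must
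make adequate progress in both cases.

\subsection{Problems of the Usual Query Points}

Bundle methods query the minimizer of their current model. In the usual
analysis, progress is \emph{quadratic} in the size of a small violation. This
is poor in the first case, and is the source of the rate $1/(\lambda\eps)$.

Center-of-gravity methods are guaranteed to remove a \emph{constant} fraction
of the remaining volume with each cut, whatever its depth. This is poor in the
second case, where finding a single cut takes about $n$ calls. Moreover, the
number of cuts required grows with the dimension.

\subsection{Advantage of the Steiner Point}

What we need is progress that is \emph{linear} in the violation, so that only
its expectation matters. The Steiner point of a convex set provides this. A
cut that excludes it by a distance $\gamma$ reduces the Gaussian width of the
set by roughly $\gamma$, up to a logarithmic factor \citep{Bubeck20}. The
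number of calls is then about the initial width divided by $\eps$. It remains
to find a set in which each loss produces its own cuts, and whose width is
not much larger than $n\Gcal(\Wcal)$.

\section{Steiner Bundle Method}
\label{sec:method}

The Steiner bundle method (SBM, Algorithm~\ref{alg:sbm}) has three
components: a level set with one budget variable per loss, a query point
close to the Steiner point of that set, and a rule for sampling the oracles.
We assume that $\Wcal$ is compact, or else that $\Wcal=\RR^d$ and
$\Omega(w)=\frac\lambda2\|w\|^2$ with $\lambda>0$. All level sets below are
then compact. As is customary for bundle methods, we take convex subproblems
that involve no oracle call to be solved exactly.

\begin{algorithm}[t]
\caption{~Steiner Bundle Method (SBM)}
\label{alg:sbm}
\begin{algorithmic}[1]
\STATE {\bf input} $w_0\in\Wcal$, tolerance $\eps>0$
\STATE For each $i$, call oracle $i$ at $A_iw_0$ and store the cut
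\STATE $w:=\argmin_{\Wcal}\hat J$, \quad $L:=\hat J(w)$, \quad $U:=J(w)$
\WHILE{$U-L>\eps$}
  \STATE $\delta:=U-L$
  \STATE Run ${\tt levelPhase}(L+\delta/3,\,\delta)$
         \hfill (Algorithm~\ref{alg:phase})
  \STATE If it returned a point $\bar w$, set $w:=\bar w$ and $U:=J(\bar w)$
  \STATE $L:=\min_{\Wcal}\hat J$
\ENDWHILE
\RETURN $w$ and $L$
\end{algorithmic}
\end{algorithm}

\subsection{Lifting the Level Set}

A call to oracle $i$ at $\bar v$ yields the \emph{cut}
$v\mapsto l_i(\bar v)+g^\top(v-\bar v)$, where $\|g\|\le1$. Let $\hat l_i$ be
the maximum of the stored cuts of $l_i$. It is convex, 1-Lipschitz, and at
most $l_i$. Replacing each $l_i$ in \eqref{eq:risk} by $\hat l_i$ gives the
model $\hat J\le J$. SBM maintains the lower bound $L=\min_\Wcal\hat J$ and an
upper bound $U=J(w)$. It proceeds in phases, each of which reduces the gap
$\delta=U-L$ by a constant factor.

A phase fixes the level $\tau:=L+\delta/3$ and works with the pairs
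$(w,u)\in\Wcal\times\RR^n$ that satisfy
\begin{align}
  \label{eq:level}
  u_i\ge\hat l_i(A_iw)\quad\forall i,
  \qquad\qquad \Omega(w)+\frac1n\sum_{i=1}^nu_i\le\tau.
\end{align}
We measure distances between scores rather than parameters, and so define
\begin{align}
  \label{eq:K}
  K~:=~\bigl\{\bigl((A_1w,u_1),\dots,(A_nw,u_n)\bigr):
  (w,u)\text{ satisfies \eqref{eq:level}}\bigr\}.
\end{align}
This set is compact and convex, and it shrinks as cuts are added. We call
$(A_iw,u_i)$ the $i$th \emph{block} of a point of $K$.

For a nonempty compact set $K$, write $h_K(\xi):=\max_{x\in K}\xi^\top x$ for
its support function. Its Gaussian width is $\omega(K):=\EE\,h_K(\xi)\ge0$,
with $\xi$ standard Gaussian. The next lemma shows that the $n$ budget
variables add little width.

\begin{lemma}
\label{lem:width}
At the start of a phase, let $K_0$ be the set \eqref{eq:K} and
$\Wcal_0:=\{w\in\Wcal:\hat J(w)\le\tau\}$. Let $r\ge0$ satisfy
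\begin{align}
  \label{eq:r}
  \frac1n\sum_{i=1}^n\|A_i(w-w')\|^2\le r^2\qquad\forall w,w'\in\Wcal_0.
\end{align}
Then
\begin{align*}
  \omega(K_0)\le\sqrt2\,n\Gcal(\Wcal_0)+n\delta\sqrt{\ln(n+1)},
  \qquad (\diam K_0)^2\le4nr^2+\tfrac49n^2\delta^2.
\end{align*}
\end{lemma}

\begin{proof}
Let $(w,u)$ satisfy \eqref{eq:level}, and write $u_i=\hat l_i(A_iw)+s_i$.
Then $w\in\Wcal_0$, $s\ge0$, and
$\sum_is_i\le n(\tau-\hat J(w))\le n\delta/3$. Hence $K_0\subseteq P+Q$. Here
$P$ consists of the points with blocks $(A_iw,\hat l_i(A_iw))$ for
$w\in\Wcal_0$, and $Q$ is the simplex $\{s\ge0:\sum_is_i\le n\delta/3\}$ in
the budget coordinates.

The set $P$ is the image of $\{(A_iw)_i:w\in\Wcal_0\}$ under a
$\sqrt2$-Lipschitz map, so $\diam P\le\sqrt{2n}\,r$. The Sudakov--Fernique
inequality \citep[Theorem 7.2.11]{Vershynin18} states that if one centered
Gaussian process has smaller mean square increments than another, then it has
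a smaller expected supremum. It gives $\omega(P)\le\sqrt2\,n\Gcal(\Wcal_0)$.

The simplex $Q$ has $n+1$ vertices of norm at most $n\delta/3$. Therefore
$\omega(Q)\le(n\delta/3)\sqrt{2\ln(n+1)}$, and
$\diam Q\le\sqrt2\,n\delta/3$. Both claims follow, since width and diameter
are monotone and subadditive.
\end{proof}

\subsection{Finding a Query Point}

For a nonempty compact convex $K$, the function $h_K$ is Lipschitz. At almost
every $\xi$ its gradient is the unique maximizer of $\xi^\top x$ over $K$.
The \emph{Steiner point} is the mean of this maximizer:
\begin{align}
  \label{eq:steiner}
  \st(K)~:=~\EE\,\nabla h_K(\xi)~=~\EE\,[\xi\,h_K(\xi)]~\in~K,
\end{align}
where the second equality is Gaussian integration by parts. We use the
following one-step form of the movement bound of \citet{Bubeck20}. A proof is
included in Appendix~\ref{app:move}.

\begin{lemma}
\label{lem:move}
If $K'\subseteq K$ are nonempty compact convex sets and $a\ge1$, then
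\begin{align*}
  \|\st(K)-\st(K')\|~\le~a\,\bigl(\omega(K)-\omega(K')\bigr)
  +2e^{-a^2/2}\,\omega(K).
\end{align*}
\end{lemma}

Algorithm~\ref{alg:phase} replaces the mean in \eqref{eq:steiner} by an
average of
\begin{align}
  \label{eq:S}
  S~:=~\bigl\lceil\,64n+576\,r^2/\delta^2\,\bigr\rceil
\end{align}
independent maximizers, where $r$ is any number satisfying \eqref{eq:r}.
This step makes no oracle calls.

\begin{algorithm}[t]
\caption{~${\tt levelPhase}(\tau,\delta)$}
\label{alg:phase}
\begin{algorithmic}[1]
\WHILE{the set $K$ in \eqref{eq:K} is nonempty}
  \FOR{$k:=1$ to $S$}
    \STATE Draw fresh standard Gaussian $\xi_i\in\RR^{m_i}$ and
           $\zeta_i\in\RR$ for all $i$
    \STATE Let $(w^{(k)},u^{(k)})$ maximize
           $\sum_i(\xi_i^\top A_iw+\zeta_iu_i)$ subject to \eqref{eq:level}
  \ENDFOR
  \STATE $(\bar w,\bar u):=\frac1S\sum_k(w^{(k)},u^{(k)})$
  \STATE Draw $i$ uniformly, call oracle $i$ at $A_i\bar w$, and store the cut
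  \STATE With probability $1/n$: evaluate $J(\bar w)$, and {\bf return}
         $\bar w$ if $J(\bar w)\le\tau+\delta/3$
\ENDWHILE
\RETURN ``empty''
\end{algorithmic}
\end{algorithm}

\subsection{Sampling the Oracles}

Each iteration of Algorithm~\ref{alg:phase} calls one random oracle, and with
probability $1/n$ makes a full pass. It thus costs two calls in expectation.
If $J(\bar w)$ exceeds the level by more than $\delta/3$, the sampled cut is
expected to move the Steiner point. Otherwise a full pass ends the phase. In
Appendix~\ref{app:phase} we combine these two cases into the following bound.

\begin{lemma}
\label{lem:phase}
With $\Wcal_0$ as in Lemma~\ref{lem:width}, let
\begin{align}
  \label{eq:H}
  H~:=~\sqrt2\,n\Gcal(\Wcal_0)/\delta+n\sqrt{\ln(n+1)}.
\end{align}
Conditionally on all earlier phases, Algorithm~\ref{alg:phase} makes at most
$16n+24H\sqrt{\ln(34H)}$ oracle calls in expectation. After the updates in
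Lines 7--8 of Algorithm~\ref{alg:sbm}, we have $U-L\le2\delta/3$.
\end{lemma}

\subsection{Convergence of SBM}

The output of SBM always satisfies
\begin{align}
  \label{eq:cert}
  L~\le~\min_\Wcal J~\le~J(w)~\le~L+\eps.
\end{align}
Randomness therefore affects only the cost, which we now bound. All constants
hidden by $O(\cdot)$ are absolute.

\begin{theorem}
\label{th:main}
Let $\Wcal$ be compact and convex, $\Omega$ continuous and convex, and every
$l_i$ convex and 1-Lipschitz. Put $\Gcal:=\Gcal(\Wcal)$ and
$\Lambda:=\ln(2+n+\Gcal/\eps)$. Then SBM attains \eqref{eq:cert} with an
expected number of oracle calls that is
\begin{align*}
  O\Bigl(n\Lambda^2+\frac{n\Gcal}{\eps}\sqrt\Lambda\Bigr).
\end{align*}
\end{theorem}

\begin{proof}
Let $w_1$ be the point computed in Line 3 of Algorithm~\ref{alg:sbm}, and
$D^2:=\sum_i\|A_i(w_1-w_0)\|^2$. The functions $l_i$ and $\hat l_i$ are
1-Lipschitz and agree at $A_iw_0$. The first gap therefore obeys
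\begin{align}
  \label{eq:firstgap}
  \delta_1~\le~\frac2n\sum_i\|A_i(w_1-w_0)\|~\le~\frac{2D}{\sqrt n}.
\end{align}
Since $n\Gcal\ge n\Gcal(\{w_0,w_1\})=D/\sqrt{2\pi}$, we have
$\delta_1\le6\sqrt n\,\Gcal$.

The gaps $\delta_j$ with which the phases start all exceed $\eps$, and
$\delta_{j+1}\le2\delta_j/3$. Hence on every run there are $O(\Lambda)$
phases, and $\sum_j1/\delta_j\le3/\eps$. In each phase
$\Gcal(\Wcal_0)\le\Gcal$, so $\ln(34H)=O(\Lambda)$. By
Lemma~\ref{lem:phase}, the conditional expected cost of phase $j$ is
$O(n\Lambda+n\Gcal\sqrt\Lambda/\delta_j)$. Summing over $j$ proves the claim.
\end{proof}

The theorem asks for no strong convexity and no mirror map adapted to
$\Wcal$, and SBM does not need to know $\Gcal$.

\section{SBM for $L_2$-Regularized Risks}
\label{sec:l2}

With a quadratic regularizer, the level sets of the model shrink with the
gap, which improves the dependence on $\eps$. The relevant measure of the data
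is the mean square Frobenius norm
\begin{align*}
  F^2~:=~\frac1n\sum_{i=1}^n\|A_i\|_{\rm F}^2.
\end{align*}

\subsection{Incremental Oracle Calls}

\begin{theorem}
\label{th:l2}
Let $\Wcal=\RR^d$ and $\Omega(w)=\frac\lambda2\|w\|^2$, and let every $l_i$ be
convex and 1-Lipschitz. Put $\Lambda:=\ln(2+n+F^2/(\lambda\eps))$. Started at
$w_0=0$, SBM attains \eqref{eq:cert} with an expected number of oracle calls
that is
\begin{align*}
  O\Bigl(n\Lambda^2+F\sqrt{\frac{n\Lambda}{\lambda\eps}}\,\Bigr).
\end{align*}
One can take $S=O(n+F^2/(\lambda\eps))$ in every phase.
\end{theorem}

\begin{proof}
The model $\hat J$ is $\lambda$-strongly convex. Hence $\Wcal_0$ lies in a
ball of radius $\rho:=\sqrt{\delta/\lambda}$ around its minimizer, and
\begin{align*}
  n\Gcal(\Wcal_0)~\le~\rho\,\EE\Bigl\|\sum_iA_i^\top\xi_i\Bigr\|
  ~\le~\rho F\sqrt n.
\end{align*}
Also \eqref{eq:r} holds with $r=2\rho F$, which gives the bound on $S$. By
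Lemma~\ref{lem:phase}, phase $j$ has conditional expected cost
$O(n\Lambda+F\sqrt{n\Lambda/(\lambda\delta_j)})$.

The first model is minimized at $w_1=-(\lambda n)^{-1}\sum_iA_i^\top g_i$,
where $\|g_i\|\le1$. Thus $\|w_1\|\le F/\lambda$, and \eqref{eq:firstgap}
gives $\delta_1\le2F^2/\lambda$. There are therefore $O(\Lambda)$ phases, and
$\sum_j\delta_j^{-1/2}\le6\eps^{-1/2}$. Summing over the phases completes the
proof.
\end{proof}

\subsection{Batch Oracle Calls}

A \emph{batch} solver evaluates all $n$ losses at a common $w$ in each
iteration. This setting is the case of a single loss.

\begin{corollary}
\label{cor:batch}
Under the assumptions of Theorem~\ref{th:l2}, an expected
$\Ot(1+F/\sqrt{\lambda\eps})$ batch evaluations suffice to attain
\eqref{eq:cert}.
\end{corollary}

\begin{proof}
Stack the matrices $A_i/\sqrt n$ into one matrix $A$, and put
$l(v_1,\dots,v_n):=\frac1n\sum_il_i(\sqrt n\,v_i)$. Then $l(Aw)$ is the
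empirical risk, $\|A\|_{\rm F}=F$, and $l$ is 1-Lipschitz by the
Cauchy--Schwarz inequality. Apply Theorem~\ref{th:l2} to this one loss.
\end{proof}

\section{SBM for Structured Hinge Losses}
\label{sec:struct}

We now return to \eqref{eq:hinge}. We assume that a labeling consists of $p$
\emph{parts}, each in one of $q$ configurations, and that the features average
over the parts:
\begin{align}
  \label{eq:parts}
  \Zcal_i\subseteq\{0,\dots,q-1\}^p,\qquad
  \phi(x_i,z)=\frac1p\sum_{j=1}^p\phi_j(x_i,z_j).
\end{align}
For binary labels on a chain, the example raised by \citet{Yu10}, the parts
are the edges and $q=4$. For multilabel prediction or matchings, each part is
a binary decision and $q=2$. The feasible set $\Zcal_i$ and the label loss
$\Delta_i$ are arbitrary. In particular, $\Delta_i$ need not decompose over
the parts.

\subsection{The Inference Oracle}

Given part scores $\theta\in\RR^{p\times q}$, an \emph{inference call} for
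instance $i$ returns a labeling $z\in\Zcal_i$ that maximizes
$\Delta_i(z)+\frac1p\sum_j\theta_{j,z_j}$, together with $\Delta_i(z)$. To
put \eqref{eq:hinge} in the form \eqref{eq:risk}, set
\begin{align*}
  (A_iw)_{j,c}:=\sqrt{\tfrac2p}\;w^\top\phi_j(x_i,c),\qquad
  l_i(v):=\max_{z\in\Zcal_i}\Bigl[\Delta_i(z)
  +\frac1{\sqrt{2p}}\sum_{j=1}^p(v_{j,z_j}-v_{j,y_{ij}})\Bigr].
\end{align*}
The gradient of each affine piece has at most $2p$ nonzero entries, all of
magnitude $1/\sqrt{2p}$. Thus $l_i$ is 1-Lipschitz, and one inference call
implements one oracle call.

\begin{corollary}
\label{cor:struct}
For the structured hinge loss with features \eqref{eq:parts}, SBM attains
\eqref{eq:cert} with the following expected number of inference calls.
\begin{enumerate}
\item If $\|\phi_j(x_i,c)\|_2\le B$ for all $i,j,c$, $\Wcal=\RR^d$, and
$\Omega(w)=\frac\lambda2\|w\|^2$, it is $\Ot(n+\sqrt{nq\kappa})$, where
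$\kappa:=B^2/(\lambda\eps)$. The batch variant needs $\Ot(1+\sqrt{q\kappa})$
evaluations.
\item If $\|\phi_j(x_i,c)\|_\infty\le B$ for all $i,j,c$, and
$\Wcal=\{w:\|w\|_1\le R\}$, it is $\Ot(n+RB\sqrt{nq\ln(2d)}/\eps)$.
\end{enumerate}
The hidden factors do not depend on $p$ or on the label losses.
\end{corollary}

\begin{proof}
In the first case $\|A_i\|_{\rm F}^2\le(2/p)\,pqB^2=2qB^2$, so
Theorem~\ref{th:l2} and Corollary~\ref{cor:batch} apply with $F^2\le2qB^2$. In
the second case each coordinate of $\sum_iA_i^\top\xi_i$ is a centered
Gaussian of variance at most $2nqB^2$. Hence
$\Gcal(\Wcal)\le2RB\sqrt{q\ln(2d)/n}$, and Theorem~\ref{th:main} applies.
\end{proof}

\subsection{Multivariate Performance Measures}

\citet{Joachims05} optimizes measures such as the $F_1$ score by treating an
entire binary training set as one structured instance. This is
\eqref{eq:parts} with $n=1$, $q=2$, and one part per data point. For data of
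norm at most $B$, Corollary~\ref{cor:struct} gives
$\Ot(1+B/\sqrt{\lambda\eps})$ inference calls for every such measure.
\citet{Zhang12} obtained a rate of this form for the ROC area and the
precision/recall break-even point, by smoothing each of them.

\section{Lower Bound}
\label{sec:lower}

Stochastic subgradient descent with weighted averaging reaches expected error
$\eps$ on the first problem of Corollary~\ref{cor:struct} after $O(1+\kappa)$
inference calls \citep{Lacoste12}. The better of that method and SBM is
optimal up to logarithmic factors.

\begin{theorem}
\label{th:lower}
Let $n\ge1$, $q\ge2$, and $\kappa=B^2/(\lambda\eps)\ge128n$. There are
feasible sets, true labelings, and features \eqref{eq:parts} with
$\|\phi_j(x_i,c)\|_2\le B$ for which the following holds. Consider a
randomized solver that knows these data and accesses the label losses only by
inference calls. Suppose that, for all label losses and all valid oracle
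answers, it returns an $\eps$-minimizer of the $L_2$-regularized risk with
probability at least $3/4$. Then in the worst case its expected number of
calls is at least
\begin{align*}
  \min\{\kappa,\sqrt{nq\kappa}\}\,/\,12000.
\end{align*}
Likewise, for every $n$ and $\kappa\ge128$, a batch solver needs at least
$\min\{\kappa,\sqrt{q\kappa}\}/12000$ evaluations.
\end{theorem}

The proof (Appendix~\ref{app:lower}) uses a Hadamard code to hide independent
signs in the label losses. An accurate solution must recover most of them,
while a call reveals at most two on average.

Thus for $\kappa\ge128n$, in the worst case over the dimension, the number of
parts, and the label loss, training takes
$\widetilde\Theta(\min\{\kappa,\sqrt{nq\kappa}\})$ inference calls. The two
regimes meet at $\kappa=nq$, which corresponds to $q$ passes.

\section{Related Work}
\label{sec:related}

Our results touch three areas: solvers for structured prediction, the
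complexity of nonsmooth finite sums, and level methods with stable centers.

\subsection{Solvers for Structured Prediction}

Table~\ref{tab:rates} lists dimension-free guarantees. Those of the earlier
methods need only a bound on $\|\phi(x_i,z)\|$, whereas ours uses the
decomposition \eqref{eq:parts}. Some such assumption is necessary: by
Theorem~\ref{th:lower}, order $\kappa$ calls are needed when $q$ is
unrestricted. The smoothing methods in the table compute marginals of a Gibbs
distribution on $\Zcal_i$. This can be much harder than maximization, as it is
for matchings.

\begin{table}[h]
\centering
\caption{Oracle calls for the first problem of Corollary~\ref{cor:struct}, up
to logarithmic factors. Here $\ln|\Zcal|$ can be as large as $p\ln q$.}
\label{tab:rates}
\vspace{1ex}
\begin{tabular}{|l||l|l|}
\hline
Method & Oracle & Calls\\
\hline\hline
BMRM \citep{Teo10} & inference & $n+n\kappa$\\
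Stochastic subgradient \citep{Lacoste12} & inference & $1+\kappa$\\
BCFW \citep{Lacoste13} & inference & $n+\kappa$\\
Excessive gap \citep{Zhang10} & marginals & $n+n\sqrt{\kappa\ln|\Zcal|}$\\
Casimir \citep{Pillutla18} & marginals & $n+\sqrt{n\kappa\ln|\Zcal|}$\\
\hline
SBM (Corollary~\ref{cor:struct}) & inference & $n+\sqrt{nq\kappa}$\\
Lower bound, $\kappa\ge128n$ & inference & $\min\{\kappa,\sqrt{nq\kappa}\}$\\
\hline
\end{tabular}
\end{table}

\subsection{Nonsmooth Finite Sums}

For Lipschitz functions on a Euclidean ball, \citet{Woodworth16} obtain a rate
of the form $n+\sqrt n/\eps$ from \emph{proximal} oracles, and prove
corresponding lower bounds. Theorem~\ref{th:main} gives this rate from
subgradients alone when the Frobenius norms of the $A_i$ are bounded.

\citet{Dong22} minimize a sum of functions of $m_i$ variables each with
$\Ot(\sum_im_i)$ subgradient calls, which depends only logarithmically on the
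accuracy. For \eqref{eq:parts} this corresponds to $pq$ passes. Their bound is
the better one when each loss has few scores or the accuracy is very high.
Ours does not depend on the number of scores.

\subsection{Level Methods and Steiner Points}

Level methods are due to \citet{Lemarechal95}. Keeping one model variable per
summand goes back to multicut decomposition \citep{Birge88}, and is also used
by \citet{Tso05}. \citet{Bubeck20} bounded the movement of the Steiner point
along nested convex sets.

The closest work to ours is that of \citet{Martinez26}, who reduce Lipschitz
convex minimization to chasing nested level sets and implement the chase with
Gaussian selectors of Steiner type. \citet{Loginov26} use Steiner centers in
an accelerated level method. Both papers study a single objective whose domain
and gradients are measured in mismatched norms, as do \citet{Bullins26}. For
$n=1$, SBM is essentially their approach carried out in score space, and
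Corollary~\ref{cor:batch} should be read as an application of it. Used on the
whole risk, that approach costs $\Ot(n+n^{3/2}\Gcal/\eps)$ calls. The steps
that lead to $\Ot(n+n\Gcal/\eps)$ are the width bound for the lifted set
(Lemma~\ref{lem:width}) and the analysis of sampled cuts
(Lemma~\ref{lem:phase}).

\section{Discussion and Outlook}
\label{sec:discuss}

We have shown that, for convex Lipschitz losses of known linear scores, the
Gaussian complexity that bounds the estimation error also bounds the number of
passes needed for optimization. For structured hinge losses with features
\eqref{eq:parts}, this gives an accelerated rate that uses neither smoothing
nor a line search, and that comes with a duality gap. It bears on both
problems left by \citet{Yu10}, although by way of a bundle method. We prove
nothing about their quasi-Newton method itself.

The main limitation of SBM is its overhead. Each iteration solves $S$ convex
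programs, with $S$ as in \eqref{eq:S}, so fewer oracle calls need not mean
less running time. We report no experiments. The programs are independent and
can be solved in parallel, but a practical solver would need a cheaper center
with the property of Lemma~\ref{lem:move}. It would be interesting to know
whether a variable metric, updated at low rank, can maintain such a center.

Two questions about complexity also remain. Our lower bound treats the label
loss as a black box, so it does not constrain solvers that exploit a known
label loss such as the Hamming distance. It also uses features with a flat
spectrum. When the singular values of each $A_i$ decay quickly, one may hope
for a rate between that of Theorem~\ref{th:l2} and the logarithmic dependence
on $\eps$ obtained by \citet{Dong22}.

\appendix

\section{Movement of the Steiner Point}
\label{app:move}

\begin{proof}[Proof of Lemma~\ref{lem:move}]
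We may assume that the two Steiner points differ. Let $\nu$ be the unit vector
in the direction of $\st(K)-\st(K')$. Put $X:=\nu^\top\xi$ and
$f:=h_K-h_{K'}\ge0$. By \eqref{eq:steiner} and $X\le a+(X-a)_+$,
\begin{align}
  \label{eq:split}
  \|\st(K)-\st(K')\|~=~\EE[Xf(\xi)]
  ~\le~a\bigl(\omega(K)-\omega(K')\bigr)+\EE[(X-a)_+f(\xi)].
\end{align}
Since $K'$ is a nonempty subset of $K$, we have $h_{K'}(\xi)\ge-h_K(-\xi)$.
Thus $f\le N$, where $N(\xi):=h_K(\xi)+h_K(-\xi)$ is a seminorm with mean
$2\omega(K)$.

Write $\xi=\xi'+X\nu$, so that $\xi'$ and $X$ are independent and centered.
Jensen's inequality, applied conditionally on each of them, gives
\begin{align*}
  \EE N(\xi')\le2\omega(K),\qquad N(\nu)\,\EE|X|\le2\omega(K).
\end{align*}
The second inequality says that $N(\nu)\le\sqrt{2\pi}\,\omega(K)$.

Let $\varphi$ be the standard normal density. For $a\ge1$ we have
$\EE(X-a)_+\le\varphi(a)$ and $\EE[X(X-a)_+]=\Pr(X>a)\le\varphi(a)$. Using
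$N(\xi)\le N(\xi')+|X|N(\nu)$, the last term of \eqref{eq:split} is at most
\begin{align*}
  (2+\sqrt{2\pi})\,\omega(K)\,\varphi(a)~\le~2e^{-a^2/2}\,\omega(K).
\end{align*}
This proves the lemma.
\end{proof}

\section{Length of a Phase}
\label{app:phase}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
If the phase returns a point, the new upper bound is at most
$\tau+\delta/3=L+2\delta/3$. If $K$ becomes empty, then $\hat J>\tau$ on
$\Wcal$, so the new lower bound exceeds $L+\delta/3$. Neither bound ever
deteriorates, and the claim on the gap follows.

Number the iterations $t=0,1,\dots$, and let $T\le\infty$ be their total
number. Let $K_t\ne\emptyset$ be the set at the start of iteration $t$, and
$K_{t+1}$ the set after its cut is stored. Let $(\bar w_t,\bar u_t)$ be the
average computed in that iteration, $c_t\in K_t$ its image under
\eqref{eq:K}, and $i_t$ the sampled index. Define the capped violation and the
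sampling error by
\begin{align*}
  V_t:=\min\bigl\{n\delta,\,
  (l_{i_t}(A_{i_t}\bar w_t)-\bar u_{t,i_t})_+\bigr\},\qquad
  E_t:=\sqrt2\,\bigl\|(c_t-\st(K_t))_{i_t}\bigr\|,
\end{align*}
where the subscript $i_t$ in $E_t$ selects a block. Fix a positive integer $k$
and put $T_k:=\min\{T,k\}$. We bound $\EE\sum_{t<T_k}V_t$ from both sides.

\medskip\noindent\emph{Lower bound.}
Call iteration $t$ \emph{good} if $J(\bar w_t)\le\tau+\delta/3$. A good
iteration returns a point with probability $1/n$, and this happens at most
once. The expected number of good iterations is therefore at most $n$.

The pair $(\bar w_t,\bar u_t)$ satisfies \eqref{eq:level} by convexity. In an
iteration that is not good, it follows that
\begin{align*}
  \frac1n\sum_{i=1}^n\bigl(l_i(A_i\bar w_t)-\bar u_{t,i}\bigr)
  ~\ge~J(\bar w_t)-\tau~>~\delta/3.
\end{align*}
Taking positive parts preserves this inequality. So does capping the terms at
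$n\delta$, because a single capped term contributes $\delta$ to the average.
Hence the mean of $V_t$ over $i_t$ is at least $\delta/3$, and
\begin{align}
  \label{eq:Vlower}
  \EE\sum_{t<T_k}V_t~\ge~\frac\delta3\,(\EE T_k-n).
\end{align}

\medskip\noindent\emph{Sampling error.}
Given the past, $c_t$ is an average of $S$ independent, identically
distributed points of $K_t\subseteq K_0$ with mean $\st(K_t)$. The variance of
one such point is half the mean square distance between two of them, so it is
at most $(\diam K_0)^2/2$. The index $i_t$ is uniform and independent of
$c_t$. By Lemma~\ref{lem:width} and \eqref{eq:S},
\begin{align*}
  \EE[E_t^2\mid\text{past}]~\le~\frac{(\diam K_0)^2}{nS}
  ~\le~\frac{4r^2+\frac49n\delta^2}{S}~\le~\frac{\delta^2}{144}.
\end{align*}
Whether iteration $t$ takes place is determined by the past. Therefore
\begin{align}
  \label{eq:Ebound}
  \EE\sum_{t<T_k}E_t~\le~\frac\delta{12}\,\EE T_k.
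\end{align}

\medskip\noindent\emph{Upper bound.}
Suppose $K_{t+1}\ne\emptyset$. Write $i=i_t$, let $g$ be the subgradient
returned, and let $(v',u')$ be the $i$th block of $\st(K_{t+1})$. This block
satisfies the new cut: $u'\ge l_i(A_i\bar w_t)+g^\top(v'-A_i\bar w_t)$. Since
$\|g\|\le1$,
\begin{align*}
  l_i(A_i\bar w_t)-\bar u_{t,i}
  ~\le~(u'-\bar u_{t,i})-g^\top(v'-A_i\bar w_t)
  ~\le~\sqrt2\,\bigl\|(\st(K_{t+1})-c_t)_i\bigr\|.
\end{align*}
Consequently $V_t\le E_t+\sqrt2\,\|\st(K_t)-\st(K_{t+1})\|$.

Put $a:=\sqrt{2\ln(34H)}$. We have $a\ge1$ because $H\ge\sqrt{\ln2}$. By
Lemma~\ref{lem:width}, $\omega(K_t)\le\omega(K_0)\le H\delta$. Since
$2\sqrt2/34<1/12$, Lemma~\ref{lem:move} yields
\begin{align*}
  V_t~\le~E_t+\sqrt2\,a\bigl(\omega(K_t)-\omega(K_{t+1})\bigr)+\delta/12.
\end{align*}
Only the last iteration can have $K_{t+1}=\emptyset$, and for it we use
$V_t\le n\delta$. The widths are nonnegative and their differences telescope.
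Together with \eqref{eq:Ebound} this gives
\begin{align}
  \label{eq:Vupper}
  \EE\sum_{t<T_k}V_t~\le~\frac\delta6\,\EE T_k+\sqrt2\,aH\delta+n\delta.
\end{align}

Comparing \eqref{eq:Vlower} with \eqref{eq:Vupper}, we obtain
$\EE T_k\le8n+6\sqrt2\,aH=8n+12H\sqrt{\ln(34H)}$. By monotone convergence the
same bound holds for $\EE T$. Each iteration makes two calls in conditional
expectation, which proves the lemma.
\end{proof}

\section{Hard Structured Hinge Losses}
\label{app:lower}

We realize the maximum-norm distance to a hidden sign vector as a loss of the
form \eqref{eq:hinge}. Such distance functions are the classical hard
instances of \citet{Nemirovski83}. The way we reveal the signs follows the
string-guessing argument of \citet{Braun17}.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $k:=\min\{q-1,\lfloor\kappa/(128n)\rfloor\}\ge1$. Let $s\ge1$ be the
largest power of two with $128nks^2\le\kappa$, and put $M:=ks$. Then
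$s^2>\kappa/(512nk)$ and $k\ge\min\{q/2,\kappa/(256n)\}$, so that
\begin{align}
  \label{eq:count}
  nM~\ge~\sqrt{nk\kappa/512}~\ge~\min\{\kappa,\sqrt{nq\kappa}\}/363.
\end{align}

\medskip\noindent\emph{Features.}
Take $d=nM$, with an orthonormal basis $e_{i,c,j}$ indexed by $i\le n$,
$1\le c\le k$, and $j\le s$. There are $p=2s$ parts, named $(j,+1)$ and
$(j,-1)$. In instance $i$, part $(j,\pm1)$ has the feature $\pm Be_{i,c,j}$ in
configuration $c\in\{1,\dots,k\}$, and the zero feature in every other
configuration. The true labeling puts all parts in configuration $0$.

Fix a Hadamard matrix of order $s$. For each $c\in\{1,\dots,k\}$, each row $h$
of this matrix, and each sign $b$, define a labeling as follows. For every
$j$, part $(j,bh_j)$ has configuration $c$ and part $(j,-bh_j)$ has
configuration $0$. Its feature vector is
\begin{align*}
  b\,\beta f_{i,c,h},\qquad\text{where}\quad
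  \beta:=\frac B{2\sqrt s},\qquad
  f_{i,c,h}:=\frac1{\sqrt s}\sum_{j=1}^sh_je_{i,c,j}.
\end{align*}
The $f_{i,c,h}$ form an orthonormal basis. Index the pairs $(c,h)$ by
$m\le M$, write $w_{im}$ for the coordinates of $w$ in this basis, and call
the labeling above $z^{m,b}$. The set $\Zcal_i$ consists of these $2M$
labelings and the true one.

\medskip\noindent\emph{Label losses.}
Draw independent uniform signs $\sigma_{im}$, and set
\begin{align*}
  \Delta_i(z^{m,b}):=\alpha\,(1-b\sigma_{im}),\qquad
  \alpha:=\frac{\beta^2}{4\lambda nM}=\frac{B^2}{16\lambda nks^2}\ge8\eps.
\end{align*}
The regularized risk becomes
\begin{align*}
  J(w)~=~\frac\lambda2\|w\|^2+\alpha
  +\frac1n\sum_{i=1}^n\max_{m\le M}|\beta w_{im}-\alpha\sigma_{im}|.
\end{align*}
At $w=\alpha\sigma/\beta$ its value is $\alpha+\alpha/8$. Say that $w$
\emph{solves} instance $i$ if $w_{im}\sigma_{im}>0$ for all $m$. For an
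unsolved instance, the maximum above is at least $\alpha$. An
$\eps$-minimizer has $J(w)\le\alpha+\alpha/4$, so it solves at least three
quarters of the instances. The expected fraction solved by the output of the
solver is therefore at least $9/16$.

\medskip\noindent\emph{The oracle.}
On a call to instance $i$ with arbitrary part scores $\theta$, list the
labelings in order of decreasing $\frac1p\sum_j\theta_{j,z_j}$, breaking ties
in a fixed way. This order does not depend on $\sigma$. The oracle returns the
earliest maximizer in the list.

To find it, walk down the list, reveal $\sigma_{im}$ on reaching $z^{m,b}$,
and stop at the first labeling whose label loss is $2\alpha$. Such a labeling
exists. No later labeling has a larger score or a larger label loss, so the
answer is determined by the signs revealed so far. Given the solver's random
choices and all revealed signs, the other signs remain independent and
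uniform. Each newly revealed sign thus stops the walk with probability $1/2$,
and a call reveals at most two new signs in conditional expectation.

\medskip\noindent\emph{Counting calls.}
Let $T$ be the number of calls; we may assume $\EE T<\infty$. Let $r_i$ be the
number of signs of instance $i$ that have been revealed when the solver stops.
Then $\EE\sum_ir_i\le2\,\EE T$. Given the solver's random choices and the
revealed signs, the output solves instance $i$ with probability at most
$2^{r_i-M}$. By convexity of $r\mapsto2^{r-M}$ on $[0,M]$, this is at most
$2^{-M}+r_i/M$. Hence
\begin{align*}
  \frac9{16}~\le~\frac12+\frac{2\,\EE T}{nM},
\end{align*}
that is, $\EE T\ge nM/32$. Some fixed $\sigma$ attains this bound, and
\eqref{eq:count} gives the first claim.

For the batch claim, carry out the construction with one instance and take $n$
identical copies of it, with the same signs and the same oracle. The risk is
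unchanged, and a batch evaluation provides the information of a single
inference call. The first claim with $n=1$ now applies.
\end{proof}

\end{document}
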